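# Rewriting Nonlinear Branches as Linear Branches Can Be Exponentially Expensive

Claude

*Autonomous unpublished manuscript*

**Abstract:** Park's automatic subdifferentiation algorithm applies to programs whose primitive functions are continuous and branch on linear tests. We ask what it costs to bring a function with nonlinear branches into this form. The cost can be exponential, even if the rewritten program may use arbitrary $C^1$ pieces, arities, and branch depths. The function $\min_{j\le N}|u-t^{2j}|$ can be evaluated in $O(\log N)$ operations with polynomial branches, whereas the least number of nonlinear primitives in a program with linear branches computing it near the origin is exactly $N$. A second example, in $2d$ variables, takes $O(d)$ operations with one nonlinear test of degree at most $2d$ and requires exactly $2^d-1$ nonlinear primitives. Both bounds follow from a theorem that counts the scales at which kinks approach a curve. We also show that this count governs the cost in the plane. Consider $a_0+\sum_{j=1}^N a_j|u-c_j(t)|$ with analytic data, distinct curves $c_j$ through the origin, and $a_j(0,0)\ne0$ for $j\ge1$. The least number of primitives computing it near the origin is $\Theta(L)$, where $L$ is the largest number of distinct contact orders that one curve has with the others.

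**Keywords:** automatic differentiation; linear branches; abs-normal form; lower bound

**MSC:** 68Q17; 68W40; 49J52

## 1. Introduction

The gradient of a smooth program costs only a constant multiple of the program itself [1]. Two randomized algorithms extend this principle to programs with branches, for which they return an element of the Clarke subdifferential. Kakade and Lee [2] allow polynomial pieces and polynomial tests that satisfy a qualification condition. Park [3] allows analytic pieces and requires linear tests, leaving nonlinear tests for future research.

The restriction to linear tests may look harmless. To test $\phi(x)>0$, one can compute $y=\phi(x)$ in a separate primitive and then test $y>0$. There are two difficulties. First, the branching primitive must remain continuous when $y$ and $x$ vary independently. Second, a decision tree evaluates only the tests on one path, while a separate primitive is evaluated in every run. A careful rewriting can sometimes overcome both (see Section 3.2). This leads to our question: *how much more expensive can a function become when all of its branches must be linear?*

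We show that the increase can be exponential. Our first example is the distance from $u$ to the nearest of $t^2,t^4,\dots,t^{2N}$. Binary search evaluates it in $O(\log N)$ operations, and the resulting program is qualified in the sense of [2]. With linear branches, $N$ nonlinear primitives are necessary and sufficient. The lower bound allows each primitive to use arbitrary $C^1$ functions of any number of variables, and it does not count piecewise affine primitives at all. Thus, when cost is taken into account, the programs of [3] do not subsume those of [2]. A second example gives an exponential gap with polynomials whose degree is at most the input dimension.

The obstruction is that one nonlinear primitive can supply only one new scale at which kinks accumulate. We prove a converse for planar functions with kinks along analytic graphs: a constant number of primitives per scale is enough, however many curves there are. When the kinks do not fade at the origin, this determines the least number of primitives up to a constant factor.

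### Related Works

**Cost of generalized derivatives:** Lexicographic methods handle piecewise differentiable primitives with an overhead proportional to the input dimension [4]. Bolte et al. [5] related the cost of many directional derivatives to matrix multiplication and proved that finding two distinct Clarke subgradients is NP-hard. These results concern differentiating a given program. Ours concern the size of any program that meets the hypotheses of [3].

**Representations by max and min:** Continuous piecewise affine functions are max–min combinations of affine functions [6]. Continuous piecewise polynomials are max–min combinations of polynomials in two variables [7] and on hyperplane partitions [8], but not in general [9]. Our examples do have such representations, and the issue is their cost. Abs-normal forms [10,11] are special programs with linear branches, so our lower bounds apply to them. Counting kinks on a line would give only logarithmic bounds, since composition can double the number of kinks at constant cost [12]. We are not aware of an earlier cost separation between nonlinear and linear branches.

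**Techniques:** Our local model of a program is a variant of Griewank's piecewise linearization [10] in which the remainders are kept as variables. The final dimension count is in the spirit of Winograd's bounds on multiplications [13]. The upper bound uses the contact tree of Kuo and Lu [14] and a decomposition similar to a hierarchical basis [15].

## 2. Problem Setup

### 2.1. Notations

We write $[n]=\{1,\dots,n\}$, $a^+=\max\{a,0\}$, and
$$\operatorname{clip}(z,a)=\max\{-a^+,\min\{z,a^+\}\}.$$
The closure of a set is denoted by $\operatorname{cl}$. For an analytic function $c$ of one variable, $\operatorname{ord}(c)$ is its order of vanishing at $0$, with $\operatorname{ord}(0)=\infty$.

### 2.2. Programs with Branches

We use the model of [3]. A program $P$ sets $(v_1,\dots,v_n)=w$, computes
$$v_i=F_i(v_{pa(i)}),\qquad i=n+1,\dots,n+m,$$
and returns $v_{n+m}$. Here, $pa(i)\subseteq[i-1]$ has $d_i$ elements, and $d_i$ is the *arity* of the *primitive* $F_i:\mathbb R^{d_i}\to\mathbb R$. Each primitive is a finite decision tree. An inner node tests whether $\phi(x)>c$, and a leaf $p$ returns a *piece* $f_{i,p}(x)$. The height of the tree is the *branch depth*. The branches are *linear* if every $\phi$ is linear.

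We call a primitive *nonlinear* if one of its pieces is not affine, and we write $\nu(P)$ for the number of nonlinear primitives. Every run evaluates all primitives. Hence, if a function evaluation costs at least one, then $\operatorname{cost}(P(w))\ge m\ge\nu(P)$ for every $w$.

A *primitive with polynomial branches* is an algebraic computation tree with continuous output, as in [2]. It performs arithmetic operations and comparisons at unit cost and may reuse intermediate results.

### 2.3. Pieces of Programs

Let $\Gamma_i$ be the set of leaves of $F_i$, and let $\mathcal X_{i,p}$ be the set of inputs reaching the leaf $p$. With linear branches, $\mathcal X_{i,p}$ is convex. For $\gamma\in\Gamma=\prod_i\Gamma_i$, let
$$\mathcal W_\gamma=\{w: v_{pa(i)}(w)\in\mathcal X_{i,\gamma_i}\text{ for all }i>n\}.$$
These finitely many sets partition $\mathbb R^n$.

## 3. The Cost of Linear Branches

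### 3.1. Assumptions on Primitive Functions

Our lower bounds hold under the following assumption.

**Assumption 1.** *Every $F_i$ is continuous on $\mathbb R^{d_i}$ and has linear branches, and every $f_{i,p}$ is $C^1$ on $\mathbb R^{d_i}$.*

Our constructions satisfy the stronger hypothesis of [3].

**Assumption 2.** *Assumption 1 holds, every $f_{i,p}$ is analytic on $\mathbb R^{d_i}$, and every $\mathcal X_{i,p}$ is nonempty.*

The last condition can always be arranged by deleting unreachable subtrees, so we do not mention it again.

### 3.2. Intuition Behind the Bounds

Consider the function that equals $\min\{|u|,a_+(t)t^2\}$ for $u>0$ and $\min\{|u|,a_-(t)t^2\}$ otherwise. Suppose first that $a_\pm\ge1/2$. Compute $s=t^2$, and then
$$y=a_\pm(t)\min\{2|u|,s^+\},$$
where the sign of $u$ selects the coefficient. This is a continuous primitive in $(u,s,t)$ with linear branches, and the target equals $\min\{|u|,y\}$. Only the relevant coefficient has been evaluated. Thus, thresholds of the *same* order in $t$ can share their primitives.

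If $a_+=1$ and $a_-=t^2$, the factor $2$ would have to become unbounded as $t\to0$. No other rewriting avoids this problem. Near a point, a program with linear branches is a fixed piecewise linear map, perturbed by one slowly varying offset for each nonlinear primitive. The position of a kink is approximately a linear function of the input and these offsets. Positions of different orders in $t$ are linearly independent, so they require different offsets.

### 3.3. Lower Bounds

For $f:\mathbb R^n\to\mathbb R$ and $w,\delta\in\mathbb R^n$, we measure the kink of $f$ at $w$ in the direction $\delta$ by
$$J_f(w;\delta)=\liminf_{\varepsilon\downarrow0}\frac{|f(w+\varepsilon\delta)-2f(w)+f(w-\varepsilon\delta)|}{\varepsilon}.$$
Let $\xi(t)$ be an analytic curve in $\mathbb R^n$ with $\xi(0)=w_0$. A positive integer $e$ is a *kink order* of $f$ along $\xi$ if there are a vector $\delta$ and a function $\tau$ such that $\tau(t)/t^e$ has a finite nonzero limit as $t\downarrow0$ and
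$$\liminf_{t\downarrow0}J_f\big(\xi(t)+\tau(t)\delta;\,\delta\big)>0.\tag{1}$$
It is a *linear order* of $\xi$ if $e=\operatorname{ord}\langle a,\xi(t)-w_0\rangle$ for some $a\in\mathbb R^n$. There are at most $n$ linear orders.

**Theorem 1.** *Suppose that $P$ satisfies Assumption 1 and computes $f$ on a neighborhood of $w_0$. Then, for every analytic curve $\xi$ with $\xi(0)=w_0$, the number of kink orders of $f$ along $\xi$ that are not linear orders of $\xi$ is at most $\nu(P)$.*

We apply this theorem to
$$Q_N(u,t)=\min_{j\in[N]}|u-t^{2j}|,\qquad M_d(u,x)=\min\Big\{|u_1|,\dots,|u_d|,\prod_{i:\,u_i>0}x_i^2\Big\},$$
defined on $\mathbb R^2$ and $\mathbb R^{2d}$, respectively. The empty product is $1$. The function $M_d$ is continuous because it vanishes on the boundaries of the orthants in $u$.

**Theorem 2.** *Let $N\ge2$ be a power of two, and let $d\ge1$.*

1. *A primitive with polynomial branches computes $Q_N$ in $O(\log N)$ operations and satisfies the qualification condition of [2]. Another computes $M_d$ in $O(d)$ operations, and each of its runs makes at most one nonlinear test, of degree at most $2d$.*
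2. *Among programs that satisfy Assumption 1 and compute the function near the origin, the least value of $\nu(P)$ is $N$ for $Q_N$ and $2^d-1$ for $M_d$. Both values are attained on the whole domain with polynomial pieces.*
3. *Under Assumption 1, the bound $\nu(P)\ge N$ also holds if the output $g$ of $P$ is such that $g-Q_N$ is $c$-Lipschitz in $u$ near the origin for some $c<1$.*

The constant in part 3 is optimal, since $g=0$ achieves $c=1$. By part 1 and Theorem 3.1 of [2], a Clarke subgradient of $Q_N$ can be computed almost surely in $O(\log N)$ operations. By part 2, any rewriting to which the algorithm of [3] applies costs at least $N$ merely to evaluate.

An abs-normal form with $s$ switching variables computes each switching variable, and then the output, as a $C^1$ function of the input and of the earlier switching variables and their absolute values [10,11]. It is therefore a program with $\nu(P)\le s+1$. Hence, every abs-normal form of $Q_N$ has at least $N-1$ switching variables.

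### 3.4. Computational Cost in the Plane

Let $N\ge2$, and let $c_1,\dots,c_N$ be distinct analytic functions on $\mathbb R$ that vanish at $0$. For analytic $a_0,\dots,a_N$ on $\mathbb R^2$, consider
$$f(u,t)=a_0(u,t)+\sum_{j=1}^N a_j(u,t)\,|u-c_j(t)|.\tag{2}$$
We define the *contact depth* of the curves as
$$L=\max_{j\in[N]}\#\{\operatorname{ord}(c_i-c_j): i\ne j\}.$$

**Theorem 3.** *Let $f$ be as in Equation (2).*

1. *If $a_j(0,0)\neq0$ for all $j\in[N]$, then every program that satisfies Assumption 1 and computes $f$ near the origin has $\nu(P)\ge L-2$.*
2. *For some $t_0>0$, a program satisfying Assumption 2 computes $f$ on $\mathbb R\times[-t_0,t_0]$ with $O(L)$ primitives, each of arity at most $6$ and branch depth $O(\log N)$. The implied constants are absolute.*

Under the hypothesis of part 1, the least number of primitives is thus $\Theta(L)$. If each analytic piece has unit cost, the optimal worst-case cost near the origin lies between $L-2$ and $O(L\log N)$.

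The number of curves alone does not determine this cost. The curves $c_j=jt^2$ have $L=1$. The $N=2^r$ curves $\sum_{i=1}^r\epsilon_it^i$ with $\epsilon\in\{0,1\}^r$ have $L=\log_2N$. The curves $c_j=t^j$ have $L=N-1$.

## 4. Proof of Theorem 1

Assumption 1 is in force throughout this section. We call a map *flat at $z_0$* if its Lipschitz constant on the ball of radius $r$ around $z_0$ tends to zero as $r\downarrow0$.

### 4.1. Key Lemmas

The first lemma is where we use the linearity of the branches. It shows that all pieces of a primitive share one remainder.

**Lemma 1.** *Let $F$ be a primitive with pieces $f_p$ on the sets $\mathcal X_p$, and let $z_0$ be a point. There are an open ball $U$ around $z_0$ and a function $R:U\to\mathbb R$, flat at $z_0$, such that*
$$F(z)=F(z_0)+\langle\nabla f_p(z_0),z-z_0\rangle+R(z)\tag{3}$$
*for every $p$ and every $z\in U\cap\operatorname{cl}(\mathcal X_p)$. If all pieces are affine, then $R=0$.*

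**Proof of Lemma 1.** Choose $U$ so that it meets only those sets $\operatorname{cl}(\mathcal X_p)$ that contain $z_0$. By continuity, $F=f_p$ on $\operatorname{cl}(\mathcal X_p)$.

Suppose that $z\in U\cap\operatorname{cl}(\mathcal X_p)\cap\operatorname{cl}(\mathcal X_q)$. By convexity, the segment from $z_0$ to $z$ lies in both closures, so $f_p=f_q$ on it. Differentiating along the segment at $z_0$ gives
$$\langle\nabla f_p(z_0)-\nabla f_q(z_0),z-z_0\rangle=0.$$
Hence, Equation (3) defines $R(z)$ independently of $p$.

On $U\cap\operatorname{cl}(\mathcal X_p)$, the function $R$ agrees with a $C^1$ function whose gradient is $\nabla f_p(z)-\nabla f_p(z_0)$. On the ball of radius $r$, these finitely many gradients have norm at most some $\epsilon(r)$ with $\epsilon(r)\to0$. Every segment in this ball splits into finitely many closed segments, each contained in some $\operatorname{cl}(\mathcal X_p)$. Thus, $R$ is $\epsilon(r)$-Lipschitz on the ball. The last assertion is immediate from Equation (3). □

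**Lemma 2.** *Suppose that $P$ computes $f$ near $w_0$, and let $\nu=\nu(P)$. There are an open neighborhood $W$ of $w_0$, a map $b:W\to\mathbb R^\nu$ that is flat at $w_0$, and vectors $g_\gamma\in\mathbb R^n$ and $h_\gamma\in\mathbb R^\nu$ for $\gamma\in\Gamma$, such that*
$$f(w)=f(w_0)+\langle g_\gamma,w-w_0\rangle+\langle h_\gamma,b(w)\rangle\quad\text{for all }w\in W\cap\operatorname{cl}(\mathcal W_\gamma).\tag{4}$$

**Proof of Lemma 2.** Apply Lemma 1 to $F_i$ at $z_i=v_{pa(i)}(w_0)$, obtaining $U_i$ and $R_i$. Equation (3) and the same subdivision of segments show that $F_i$ is Lipschitz near $z_i$. Hence, every $v_i$ is Lipschitz near $w_0$.

Choose $W$ so that $v_{pa(i)}(W)\subseteq U_i$ for all $i$, and put $b_i(w)=R_i(v_{pa(i)}(w))$. Each $b_i$ is flat at $w_0$, and $b_i=0$ unless $F_i$ is nonlinear. Let $b$ collect the $b_i$ of the $\nu$ nonlinear primitives.

If $w\in W\cap\operatorname{cl}(\mathcal W_\gamma)$, then $v_{pa(i)}(w)\in\operatorname{cl}(\mathcal X_{i,\gamma_i})$ for all $i$ by continuity. Therefore,
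$$v_i(w)-v_i(w_0)=\big\langle\nabla f_{i,\gamma_i}(z_i),\,v_{pa(i)}(w)-v_{pa(i)}(w_0)\big\rangle+b_i(w).$$
The coefficients of this linear recursion depend only on $\gamma$. Solving it gives Equation (4). □

### 4.2. Proof of Theorem 1

Take $q$ distinct kink orders that are not linear orders. We show that $q\le\nu$.

Fix one of these orders $e$, with its $\delta$ and $\tau$, and put $w_t=\xi(t)+\tau(t)\delta$. Since $\Gamma$ is finite, for each small $t>0$ there are $\gamma^+,\gamma^-\in\Gamma$ such that $w_t\pm\varepsilon\delta\in\mathcal W_{\gamma^\pm}$ along a common sequence $\varepsilon\downarrow0$. In particular, $w_t$ belongs to the closures of both sets. Write $\Delta g=g_{\gamma^+}-g_{\gamma^-}$ and $\Delta h=h_{\gamma^+}-h_{\gamma^-}$. Along this sequence, Equation (4) gives
$$
\begin{aligned}
f(w_t+\varepsilon\delta)-2f(w_t)+f(w_t-\varepsilon\delta)
={}&\varepsilon\langle\Delta g,\delta\rangle+\langle h_{\gamma^+},b(w_t+\varepsilon\delta)-b(w_t)\rangle\\
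&+\langle h_{\gamma^-},b(w_t-\varepsilon\delta)-b(w_t)\rangle.
\end{aligned}
$$
Since $b$ is flat and $w_t\to w_0$, it follows that
$$J_f(w_t;\delta)\le|\langle\Delta g,\delta\rangle|+o(1)\quad\text{as }t\downarrow0.$$
By Equation (1), $\langle\Delta g,\delta\rangle\ne0$ for all small $t$.

Choose a sequence $t_k\downarrow0$ along which the pair $(\gamma^+,\gamma^-)$ is constant for each of the $q$ orders. Subtracting the two instances of Equation (4) at $w_t$ yields
$$\langle\Delta g,w_t-w_0\rangle+\langle\Delta h,b(w_t)\rangle=0.$$
Flatness also gives $b(w_t)=b(\xi(t))+o(|\tau(t)|)$. Hence,
$$\langle\Delta g,\xi(t_k)-w_0\rangle+\langle\Delta h,b(\xi(t_k))\rangle=-\tau(t_k)\big(\langle\Delta g,\delta\rangle+o(1)\big).\tag{5}$$
The right-hand side is asymptotic to a nonzero multiple of $t_k^e$.

Let $r$ be the dimension of the span of the coordinates of $\xi(t)-w_0$. By Gaussian elimination on Taylor series, this span has a basis whose members have distinct orders, and these are linear orders. Evaluate the basis at $(t_k)$, and add the $q$ sequences in Equation (5). The resulting $r+q$ sequences are asymptotic to nonzero multiples of distinct powers of $t_k$, so they are linearly independent. They all lie in the span of the $r$ basis sequences and the $\nu$ coordinates of $b(\xi(t_k))$. Therefore, $q\le\nu$. □

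## 5. Proof of Theorem 2

**Part 1.** Let $N=2^r$. Algorithm 1 performs $O(r)$ operations.

> **Algorithm 1** Evaluation of $Q_N$ with polynomial branches
>
> 1. **Input:** $(u,t)$
> 2. **Initialize:** $x_0=t^2$, $x_i=x_{i-1}^2$ for $i\in[r-1]$, $h=(1+x_0)/2$, and $a=1$
> 3. **for** $i=r-1,\dots,0$ **do**
> 4. &emsp; $a'=a\,x_i$
> 5. &emsp; **if** exactly one of $x_0-1\ge0$ and $a'h-u\ge0$ holds **then** $a=a'$
> 6. **end for**
> 7. **return** $|a\,x_0-u|$, using the test $a\,x_0-u\ge0$

To verify it, let $\mu_j=(x_0^j+x_0^{j+1})/2$ for $j\in[N-1]$. Let $I=\{j:u\le\mu_j\}$ if $x_0<1$, and let $I=\{j:u>\mu_j\}$ otherwise. By monotonicity of the powers, $I$ is an initial segment of $[N-1]$, and $x_0^{|I|+1}$ is nearest to $u$ among $x_0,\dots,x_0^N$. The loop finds the binary digits of $|I|$ and ends with $a=x_0^{|I|}$. Thus, the output is $Q_N(u,t)$.

The qualification condition (Assumption 3.1 of [2]) requires that every test $\phi\ge0$ have the same outcome at $w+\varepsilon\delta$ as the linearized test $\phi(w)+\varepsilon\langle\nabla\phi(w),\delta\rangle\ge0$, for all $w,\delta$ and all sufficiently small $\varepsilon>0$. This can fail only if $\phi(w)=\langle\nabla\phi(w),\delta\rangle=0$. In that case, it holds if $\phi$ is convex. Our tests are
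$$t^2-1,\qquad \tfrac12(t^{2j}+t^{2j+2})-u,\qquad t^{2j}-u,$$
and all are convex.

For $M_d$, determine the signs of the $u_i$ and the value $\min_i|u_i|$ by linear tests. Then compute the one relevant product and make a final comparison. This takes $O(d)$ operations.

**Parts 2 and 3.** For $Q_N$, take $\xi(t)=(0,t)$ and $\delta=(1,0)$. The only linear order is $1$. For $0<t<1$, the numbers $t^{2j}$ are distinct, so $J_{Q_N}((t^{2j},t);\delta)=2$. If $g-Q_N$ is $c$-Lipschitz in $u$ near the origin, then
$$J_g((t^{2j},t);\delta)\ge2-2c>0$$
for small $t$. Hence, $2,4,\dots,2N$ are kink orders of $g$, and Theorem 1 gives $\nu(P)\ge N$. For the matching construction, compute $z_j=t^{2j}$ for $j\in[N]$ and apply the piecewise linear primitive $\min_j|u-z_j|$.

For $M_d$, take the curve $\xi$ with $u=0$ and $x_i=t^{3^{i-1}}$. Its linear orders are odd. For nonempty $S\subseteq[d]$, let $\delta_S$ have $u$-coordinates $1$ on $S$ and $-1$ elsewhere, and let its $x$-coordinates be zero. For $\tau>0$,
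$$M_d(\xi(t)+\tau\delta_S)=\min\{\tau,t^{e_S}\},\qquad e_S=2\sum_{i\in S}3^{i-1}.$$
Thus, $J_{M_d}(\xi(t)+t^{e_S}\delta_S;\delta_S)=1$. The $2^d-1$ kink orders $e_S$ are distinct and even, so $\nu(P)\ge2^d-1$.

For the matching construction, compute $z_S=\prod_{i\in S}x_i^2$ for all nonempty $S$, and put $z_\emptyset=1$. Then apply
$$\min\big\{|u_1|,\dots,|u_d|,\,z_{\{i:u_i>0\}}^+\big\}.$$
This primitive is piecewise affine. It is continuous in $(u,z)$ because it vanishes whenever some $u_i=0$. □

## 6. Proof of Theorem 3

For part 1, choose $j$ attaining the maximum in the definition of $L$, and take $\xi(t)=(c_j(t),t)$ and $\delta=(1,0)$. For small $t>0$, the values $c_i(t)$ are distinct, so
$$J_f((c_i(t),t);\delta)=2|a_i(c_i(t),t)|\longrightarrow2|a_i(0,0)|>0.$$
With $\tau=c_i-c_j$, every $\operatorname{ord}(c_i-c_j)$ with $i\neq j$ is therefore a kink order. At most two of them are linear orders, and Theorem 1 gives $\nu(P)\ge L-2$.

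The rest of this section proves part 2. We organize the curves into a tree and process one level at a time. Two variables per level record both the cluster containing the input and the position within it. Until the last step, we work with $0<t\le t_0$.

### 6.1. Additional Notations

The nodes of the tree are subsets of $[N]$, and the root is $[N]$. Singletons are leaves. For an inner node $C$, let $e_C$ be the least value of $\operatorname{ord}(c_i-c_j)$ over distinct $i,j\in C$. Its children are the classes of the equivalence relation $\operatorname{ord}(c_i-c_j)>e_C$.

The numbers $e_C$ increase along each path. On the path to $\{j\}$, they are exactly the orders $\operatorname{ord}(c_i-c_j)$ with $i\ne j$. Hence, the tree has height $L$. It has fewer than $2N$ nodes, since every inner node has at least two children.

For every node $C$, choose one of its curves and call it $c_C$. Put $y_C=u-c_C(t)$. Put $s_C=t^{e_C}$ for inner nodes and $s_C=0$ for leaves. For an inner node $C$, an index $j\in C$, and a child $D$ of $C$, define
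$$r_{C,j}=\frac{c_j-c_C}{t^{e_C}},\qquad r_D=\frac{c_D-c_C}{t^{e_C}},\qquad \alpha_D=r_D(0),\qquad \rho_D=\frac{s_D}{s_C}.$$
The functions $r_{C,j}$, $r_D$, and $\rho_D$ extend analytically to $\mathbb R$, and $\rho_D(0)=0$. Siblings have distinct values of $\alpha_D$, and $r_{C,j}(0)=\alpha_D$ for $j\in D$.

Choose $\eta,K>0$ so that the intervals $[\alpha_D-3\eta,\alpha_D+3\eta]$ lie in $(-K,K)$ and are disjoint for siblings. Then choose $t_0>0$ so that, on $[0,t_0]$,
$$|r_{C,j}-\alpha_D|\le\eta\quad(j\in D),\qquad K\rho_D\le\eta.\tag{6}$$
The *zone* of an inner node $C$ is the set $Z_C=\{|y_C|<Ks_C\}$. The *core* of its child $D$ is the set $\{|y_C-\alpha_Ds_C|\le2\eta s_C\}$.

We use the piecewise linear functions
$$\omega(y,s)=\big(\min\{s,\,3s-|y|/\eta\}\big)^+,\qquad \chi(y,s)=\operatorname{clip}\big(y,2\eta\,\omega(y,s)\big).$$
Both vanish when $|y|\ge3\eta s$. For a child $D$ of $C$, define
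$$\omega_D=\omega(y_C-\alpha_Ds_C,s_C),\qquad \hat s_D=\rho_D\,\omega_D,$$
$$\hat y_D=\chi(y_C-\alpha_Ds_C,s_C)-(r_D-\alpha_D)\,\omega_D.$$
For the root, put $\hat y_C=y_C$ and $\hat s_C=s_C$.

### 6.2. Technical Lemmas

**Lemma 3.** *Let $D$ be a child of $C$.*

1. *On the core of $D$, we have $\omega_D=s_C$, $\hat y_D=y_D$, and $\hat s_D=s_D$.*
2. *Off the core, $\hat y_D=(\pm2\eta-r_D+\alpha_D)\omega_D$, where $\pm$ is the sign of $y_C-\alpha_Ds_C$. In particular, $\pm\hat y_D\ge K\hat s_D$.*
3. *Everywhere, $|\hat y_D|\le3\eta\,\omega_D$.*
4. *The core of $D$ contains the curves $c_j$ with $j\in D$, and it contains $Z_D$ if $D$ is inner. Moreover, $\{\omega_D>0\}\subseteq Z_C$, and the sets $\{\omega_D>0\}$ of nodes of equal depth are disjoint.*

**Proof of Lemma 3.** On the core, $\omega_D=s_C$ and $\chi=y_C-\alpha_Ds_C$, so $\hat y_D=y_C-r_Ds_C=y_D$. Off the core, $\chi=\pm2\eta\,\omega_D$. Together with Equation (6), these identities prove the first three statements.

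Equation (6) also places the curves in the core. On $Z_D$, it gives
$$|y_C-\alpha_Ds_C|\le|y_D|+\eta s_C\le Ks_D+\eta s_C\le2\eta s_C.$$
By the choice of $\eta$ and $K$, the sets $\{\omega_D>0\}$ of the children of $C$ are disjoint subsets of $Z_C$. Since $Z_D\subseteq\{\omega_D>0\}$ for inner $D$, disjointness at each depth follows by induction. □

The next lemma makes a scale an independent variable without destroying continuity.

**Lemma 4.** *Let $e\ge1$ be an integer, and let $\theta_0<\dots<\theta_q$. Suppose that, for $0<t\le t_0$, a function $H(y,t)$ vanishes when $y\le\theta_0t^e$ or $y\ge\theta_qt^e$. Suppose also that it agrees with an analytic function $\psi_i:\mathbb R^2\to\mathbb R$ when $\theta_{i-1}t^e\le y\le\theta_it^e$, for each $i\in[q]$. Then there is a continuous function $\tilde H(y,s,t)$ on $\mathbb R^3$ such that:*

- *$\tilde H(y,t^e,t)=H(y,t)$ for $0<t\le t_0$;*
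- *$\tilde H$ agrees with an analytic function on $\mathbb R^3$ on each set $\{\theta_{i-1}s\le y\le\theta_is\}$;*
- *$\tilde H$ vanishes unless $\theta_0s<y<\theta_qs$.*

**Proof of Lemma 4.** Put $n_0=0$ and $n_i(t)=\psi_i(\theta_it^e,t)$. By the identity theorem, $n_q=0$ and $\psi_i(\theta_{i-1}t^e,t)=n_{i-1}(t)$ for all $t\in\mathbb R$. Hence, $n_i-n_{i-1}$ is $t^e$ times an analytic function. By induction, $n_i=t^eb_i(t)$ with $b_i$ analytic, and $b_0=b_q=0$.

Let $k_i(y,t)$ be the second divided difference of $\psi_i(\cdot,t)$ at $\theta_{i-1}t^e$, $\theta_it^e$, and $y$. It is analytic on $\mathbb R^2$ by its representation as an integral of $\partial_y^2\psi_i$. On $\{\theta_{i-1}s\le y\le\theta_is\}$, define
$$\tilde H=\frac{b_{i-1}(t)(\theta_is-y)+b_i(t)(y-\theta_{i-1}s)}{\theta_i-\theta_{i-1}}+(y-\theta_{i-1}s)(y-\theta_is)\,k_i(y,t),$$
and put $\tilde H=0$ elsewhere. At $s=t^e$, this is Newton's interpolation formula for $\psi_i$. On $y=\theta_is$, the formulas on both sides equal $s\,b_i(t)$. Nonadjacent sets meet only where $y=s=0$, and all formulas vanish there. Thus, $\tilde H$ is well defined and continuous. □

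### 6.3. Key Lemmas

Enumerate the nodes of each depth, and let $\lambda_D$ be $3K$ times the position of $D$ in this enumeration. With sums over the nodes $D$ of depth $\ell$, define
$$S_\ell=\sum_D\hat s_D,\qquad \hat Y_\ell=\sum_D\hat y_D,\qquad \Lambda_\ell=\sum_D\lambda_D\hat s_D,\tag{7}$$
$$T_\ell=\operatorname{clip}(\hat Y_\ell,KS_\ell),\qquad Y_\ell=\Lambda_\ell+T_\ell.\tag{8}$$
By Lemma 3, at each point at most one node contributes to these sums.

**Lemma 5.** *Let $C$ be an inner node of depth $\ell$, and let $\Psi(y,s,t)$ vanish whenever $|y|\ge Ks$. Then*
$$\Psi(Y_\ell-\lambda_CS_\ell,S_\ell,t)=\Psi(y_C,s_C,t).$$

**Proof of Lemma 5.** On $Z_C$, Lemma 3 gives $S_\ell=s_C$ and $Y_\ell-\lambda_CS_\ell=y_C$. Outside $Z_C$, the right-hand side vanishes, so it suffices to show that $|Y_\ell-\lambda_CS_\ell|\ge KS_\ell$.

This is clear if $S_\ell=0$. Otherwise, exactly one node $D$ contributes, and $Y_\ell=\lambda_DS_\ell+T_\ell$ with $|T_\ell|\le KS_\ell$. If $D\ne C$, the claim follows from $|\lambda_D-\lambda_C|\ge3K$. If $D=C$, then $|\hat y_C|\ge K\hat s_C$, by the definition for the root and by the first two statements of Lemma 3 for other nodes. Hence, $|T_\ell|=KS_\ell$. □

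We now decompose $f$. For a node $C$, put
$$\Phi_C=\sum_{j\in C}a_j|u-c_j|,\qquad A_C=\sum_{j\in C}a_j,\qquad B_C=-\frac1K\sum_{j\in C}a_jr_{C,j},$$
with $B_C=0$ for leaves. Define
$$G_C=\Phi_C-A_C|y_C|-B_C\operatorname{clip}(y_C,Ks_C),$$
$$E_C=A_C|\hat y_C|+B_C\operatorname{clip}(\hat y_C,K\hat s_C).$$
For an inner node $C$, let
$$H_C=G_C-\sum_{D\text{ child of }C}(G_D+E_D).$$

**Lemma 6.** *We have*
$$f=a_0+\sum_{C\text{ inner}}H_C+\sum_{C}E_C.\tag{9}$$
*In the coordinates $(y_C,t)$, each $H_C$ satisfies the hypotheses of Lemma 4 with $e=e_C$. The numbers $\theta_i$ are $-K$, $0$, $K$, and the numbers $\alpha_D\pm2\eta$ and $\alpha_D\pm3\eta$ for the children $D$ of $C$.*

**Proof of Lemma 6.** We have $G_C=0$ for leaves and $f=a_0+G_C+E_C$ for the root. Equation (9) follows by telescoping.

Let $C$ be inner. Outside $Z_C$, we have $|y_C|\ge Ks_C>|r_{C,j}|s_C$ for $j\in C$. Therefore,
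$$|u-c_j|=|y_C-r_{C,j}s_C|=|y_C|-\frac{r_{C,j}}K\operatorname{clip}(y_C,Ks_C),$$
and so $G_C=0$ there. The same argument shows that $G_D$ vanishes outside $Z_D$ for each inner child $D$. By Lemma 3, $H_C$ thus vanishes outside $Z_C$.

It remains to examine the regions between consecutive curves $y_C=\theta_is_C$. Write
$$H_C=\sum_D(\Phi_D-G_D-E_D)-A_C|y_C|-B_C\operatorname{clip}(y_C,Ks_C).$$
On each region, the last two terms agree with analytic functions on $\mathbb R^2$. On the core of $D$, the summand for $D$ is zero by Lemma 3. On either side of the core, we have $G_D=0$ and
$$\Phi_D=\pm\sum_{j\in D}a_j(u-c_j),\qquad E_D=\big(A_D(2\eta\mp(r_D-\alpha_D))\pm KB_D\rho_D\big)\omega_D.$$
On each region, $\omega_D$ is a fixed linear form in $(y_C,s_C)$. Hence, every summand agrees there with an analytic function on $\mathbb R^2$. By continuity, this extends to the boundary curves. □

### 6.4. Proof of Part 2

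A constant number of primitives compute $a_0$, the variables in Equations (7) and (8) for $\ell=0$, and $E_C$ for the root. We then process $\ell=0,\dots,L-1$, assuming that $Y_\ell$ and $S_\ell$ are available.

**The next level.** Let $D$ have depth $\ell+1$ and parent $C$, and put $\beta_D=\lambda_C+\alpha_D$. The functions $\omega(y-\alpha_Ds,s)$ and $\chi(y-\alpha_Ds,s)$ vanish when $|y|\ge Ks$. By Lemma 5,
$$\omega_D=\omega(Y_\ell-\beta_DS_\ell,S_\ell),\qquad \hat y_D=\chi(Y_\ell-\beta_DS_\ell,S_\ell)-(r_D(t)-\alpha_D)\,\omega_D.\tag{10}$$
Substitution in Equation (7) expresses $S_{\ell+1}$, $\hat Y_{\ell+1}$, and $\Lambda_{\ell+1}$ as continuous functions of three independent variables $(t,Y_\ell,S_\ell)$.

These functions vanish for $S_\ell\le0$. For $S_\ell>0$, they agree with globally analytic functions between $O(N)$ rays $Y_\ell=\beta S_\ell$. A test of $S_\ell>0$, followed by binary search with the linear tests $Y_\ell-\beta S_\ell>0$, implements each as a primitive of branch depth $O(\log N)$. Two piecewise linear primitives then give $T_{\ell+1}$ and $Y_{\ell+1}$.

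**The terms $H_C$.** By Lemmas 4–6, the sum of $H_C$ over the inner nodes of depth $\ell$ equals
$$\sum_C\tilde H_C(Y_\ell-\lambda_CS_\ell,S_\ell,t).$$
This is one more primitive of the same kind.

**The terms $E_D$.** The sum of $E_D$ over the nodes of depth $\ell+1$ equals
$$\sum_D\Big(A_D(u,t)\operatorname{clip}\big(|\hat Y_{\ell+1}|,3\eta\,\omega_D\big)+B_D(u,t)\operatorname{clip}\big(T_{\ell+1},3\eta\,\omega_D\big)\Big).\tag{11}$$
Indeed, if $\omega_D=0$, then both $E_D$ and the corresponding summand vanish. If $\omega_D>0$, then $\hat Y_{\ell+1}=\hat y_D$ and $T_{\ell+1}=\operatorname{clip}(\hat y_D,K\hat s_D)$, and the outer clips have no effect by the third statement of Lemma 3.

With $\omega_D$ given by Equation (10), expression (11) is continuous in the six independent variables $(u,t,Y_\ell,S_\ell,\hat Y_{\ell+1},T_{\ell+1})$. The sectors $|Y_\ell-\beta_DS_\ell|<3\eta S_\ell$ are disjoint. Binary search therefore finds the only summand that can be nonzero, together with the linear formula for its $\omega_D$. A constant number of further linear tests resolves the absolute value and the clips. This gives a primitive of arity $6$ and branch depth $O(\log N)$ with analytic pieces.

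**Summation.** By Equation (9), $O(L)$ additions now produce $f$ for $0<t\le t_0$. The equality extends to $t=0$ by continuity.

Finally, $f(u,-t)$ also has the form of Equation (2), with the same contact depth. We apply the construction to it as well, decreasing $t_0$ if necessary, and use
$$f(u,t)=f(u,t^+)+f\big(u,-(-t)^+\big)-f(u,0).$$
The function $f(u,0)=a_0(u,0)+|u|\sum_{j\in[N]}a_j(u,0)$ is a single primitive with one linear test. The resulting program has the stated size, arity, and branch depth. □

## 7. Conclusions

Requiring linear branches can raise the cost of a continuous piecewise polynomial function exponentially, even when arbitrary $C^1$ pieces are available at unit cost. Rewriting therefore cannot extend the algorithm of [3] to all nonlinear branches at constant, or even polynomial, overhead. For the planar functions of Theorem 3 whose kinks do not fade at the origin, the contact depth determines the required number of primitives up to a constant factor.

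Our lower bounds are local to points where kinks accumulate at different scales. They cover exact computation and the Lipschitz approximation in Theorem 2, but not uniform approximation of function values. It remains open whether the number of kink orders along curves also gives a matching upper bound for natural classes of functions in three or more variables.
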